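# The Limits of Self-Adaptivity: Sharp Hyperprior Thresholds for the Spike-and-Slab LASSO Posterior

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Spike-and-Slab LASSO posterior is known to concentrate as fast as its mode when the mixing weight $\theta$ is fixed and very small. The recommended procedure, however, learns $\theta$ from the data. We determine how far the guarantee extends to that case. We work with a fixed slab penalty, a polynomially large spike penalty, $n\log p\ll p\le n^{O(1)}$ and sparsity $q\ll n/\log p$. Under eigenvalue and dual certificate conditions, the hyperprior $\mathcal B(1,Dp)$ has a sharp threshold in $D$, given by a convex program in the design. Above it, the posterior contracts at the near-minimax rate for all signal sizes. Below it, sufficiently strong signals make the posterior inconsistent, although the global mode keeps its rate. The default $\mathcal B(1,p)$ can fail in this way with one active predictor. For independent Gaussian predictors we find the critical sparsity, including its constant, for every $\mathcal B(1,b)$ with $1\le b\le p$. With a uniform hyperprior and one active predictor, the transition is at $p\sim n^2\log n$. The lower bound for general designs rests on a non-asymptotic approximation of the marginal likelihood by a convex penalized regression.

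*Keywords:* Dual Certificate; High-dimensional Regression; Marginal Likelihood; Phase Transition; Posterior Concentration; Spike-and-Slab.

## 1 Introduction

A prior on the mixing weight lets a spike-and-slab model learn how sparse the signal is. It also leaves some prior mass on very large models. When predictors far outnumber observations, such models can reproduce a few large effects by many small ones. This paper finds the point at which that explanation wins.

Consider the linear model

$$Y=X\beta_0+\varepsilon,\qquad \varepsilon\sim\mathcal N_n(0,I_n),\tag{1.1}$$

where $X=[X_1,\dots,X_p]$ and $\beta_0$ has support $S$ of size $q\ge1$. The Spike-and-Slab LASSO (*SSL*) prior of Ročková (2018) and Ročková and George (2018) is

$$\beta_j\mid\gamma\overset{ind}{\sim}\psi_{\gamma_j},\qquad \gamma_j\mid\theta\overset{iid}{\sim}\mathrm{Bernoulli}(\theta),\qquad\theta\sim\pi,\tag{1.2}$$

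with $\psi_i(u)=\frac{\lambda_i}{2}e^{-\lambda_i|u|}$ and a hyperprior $\pi$ on $(0,1)$. We refer to the second paper as RG and use the numbering of its 2015 manuscript. The benchmark there is

$$\|X(\beta-\beta_0)\|^2\le Mq\log p,\qquad \|\beta-\beta_0\|^2\le M\frac{q\log p}{n},\qquad\|\beta-\beta_0\|_1\le Mq\sqrt{\frac{\log p}{n}}.\tag{1.3}$$

RG study these rates for the global mode, with $\theta$ fixed or random. Their Theorems 6.3 and 6.4 treat the whole posterior, with no bound on the size of the coefficients, but only for a fixed $\theta\approx p^{-d}$. For practice they recommend $\theta\sim\mathcal B(1,Dp)$ with $D>0$, and they simulate with $D=1$.

Other work leaves this case open. For normal means, $\mathcal B(1,p+1)$ gives optimal concentration (Castillo and van der Vaart, 2012). For regression, Castillo et al. (2015) require each additional variable to cost a power of $p$ in the prior on model size, which covers $\mathcal B(1,p^u)$ for $u>1$. Complexity priors of this kind also underlie later theory (Gao et al., 2020; Li and Lu, 2026), while the lighter prior remains in use for computation (Bai et al., 2022).

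The closest negative results concern normal means. Castillo and van der Vaart (2012) show that slabs with lighter tails than the Laplace overshrink large signals. Castillo et al. (2015) show that the LASSO posterior is slower than its mode. Castillo and Mismer (2018) show that a Laplace slab with an empirical Bayes weight loses at least a factor that is subpolynomial in $p/q$, a loss that $\mathcal B(1,p+1)$ avoids. We know of no earlier necessary condition on the upper tail of the hyperprior for contraction in $p>n$ regression.

Our contributions are as follows. Items (2)–(4) assume the regime (A1) of Section 3.

(1) For every design with $p\ge n$ and $\|X_j\|^2\le 2n$, the negative log marginal likelihood given $\theta$ is the value of a *convex* penalized regression, up to $n$ times a logarithmic factor.

(2) We introduce a design quantity $\ell^\star$, the *leakage*. Under eigenvalue and certificate conditions, the posterior for $\mathcal B(1,Dp)$ attains (1.3) if $D$ exceeds $\ell^\star$ by a fixed margin. If $D$ falls short by a fixed margin, the posterior is inconsistent for polynomially bounded coefficients much larger than $n\log p$. The mode attains (1.3) on both sides.

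(3) Under the compatibility condition of RG and our sparse eigenvalue conditions, every $D>1/24$ works and no $D<1/24$ works for all such designs. In a one-factor design, $D=1$ fails once the correlation exceeds $1/2$.

(4) For independent Gaussian predictors and $\theta\sim\mathcal B(1,b)$, $1\le b\le p$, we find the largest sparsity for which the posterior contracts at all signal sizes. For the uniform hyperprior it is asymptotic to $n^2\log p/(2p)$.

Section 2 presents the marginal likelihood approximation. Section 3 treats fixed designs and Section 4 treats Gaussian designs. Section 5 is a discussion, and the longer proofs are in the Appendix.

## 2 The Convex Penalty Behind the Evidence

The posterior learns about $\theta$ through the marginal likelihood

$$m_\theta(y)=\int\varphi(y-X\beta)\,\pi(\beta\mid\theta)\,d\beta,$$

where $\varphi$ is the standard normal density on $\mathbb R^n$. Put $r=\lambda_1/\lambda_0$ and $w(t)=t^2/(1-t^2)$. For $|t|<1$, one coordinate of the prior has moment generating function

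$$\Psi_\theta(t)=\mathsf E\big[e^{\lambda_1t\beta_j}\mid\theta\big]=\frac{\theta}{1-t^2}+\frac{1-\theta}{1-r^2t^2}\ \ge\ 1+\theta\,w(t).\tag{2.1}$$

**Definition 2.1.** *The convex evidence criterion is*

$$K_\theta(y)=\sup_{\|X'v\|_\infty<1}\Big\{\lambda_1v'y-\frac{\lambda_1^2}{2}\|v\|^2-\sum_{j=1}^p\log\Psi_\theta(X_j'v)\Big\}.\tag{2.2}$$

By Fenchel duality, $K_\theta(y)=\min_\beta\{\frac12\|y-X\beta\|^2+\sum_jI_\theta(\beta_j)\}$, where $I_\theta(u)=\sup_{|t|<1}\{\lambda_1tu-\log\Psi_\theta(t)\}$ is the Cramér transform of the prior.

**Theorem 2.1.** *Let $p\ge n$, $\max_j\|X_j\|^2\le2n$, $\lambda_0\ge\lambda_1>0$ and $\theta\in(0,1)$. There is a universal constant $C$ such that, for every $y\in\mathbb R^n$,*

$$0\le-\log m_\theta(y)-K_\theta(y)\le Cn\log\frac{p\,(2+\|y\|)(1+1/\lambda_1)}{\theta}.$$

*Proof.* Appendix 6.1.

The mode is governed by the *SSL* penalty, which charges roughly $\log(\lambda_0/\lambda_1)$ or more for each selected variable. The evidence is governed by $I_\theta$, which is smooth and convex and so favors spreading an effect over many coordinates.

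The left inequality is Chernoff's bound. The right one is a Cramér lower bound in growing dimension, for a measure that is not log-concave and an arbitrary linear map. Kabluchko et al. (2019) give related asymptotics for random projections to a fixed dimension. Our proof reduces it to the following counting inequality.

**Lemma 2.1.** *Let $A$ be an $n\times p$ matrix with $n\le p$, let $\omega\in(0,1)^p$, and let $V$ be the vertex set of $\mathcal P=\{z\in[0,1]^p:Az=A\omega\}$. Then*

$$\sum_{z\in V}R(z)\ge\Big(\frac{n}{2p}\Big)^{2n},\qquad\text{where } R(z)=\prod_{j=1}^p\omega_j^{z_j}(1-\omega_j)^{1-z_j}.$$

*Proof.* Appendix 6.1.

## 3 The Limits of Self-Adaptivity

From now on $n\to\infty$, and $p$, $q$, $X$, $\beta_0$ and $\pi$ may depend on $n$. The letters $c,C$ denote positive constants that may change from line to line. Write $\kappa(k)=\min\{\|Xh\|^2/(n\|h\|^2):0<\|h\|_0\le k\}$. We use three conditions.

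**(A1)** $\lambda_1>0$ is fixed and $\lambda_0=p^d$ for a fixed $d\ge2$. Moreover $n\log p=o(p)$, $p\le n^C$ and $q\log p=o(n)$.

**(A2)** $\max_j\|X_j\|^2\le2n$, and $\liminf\kappa(Mq)>0$ for each fixed $M\ge 1$.

**(A3)** $\pi([p^{-C},p^{-1}])\ge p^{-C}$ for some $C$.

The penalties in (A1) lie in the range allowed by RG. Condition (A3) holds for their fixed $\theta$, and for $\mathcal B(1,b)$ whenever $1\le b\le p^C$.

We say that the posterior *contracts* if, for some constant $M$, the posterior probability that (1.3) holds and $|\gamma|=\sum_j\gamma_j\le Mq$ tends to one in probability. Failure will be measured by the number of spurious effects,

$$Z=\#\{j\notin S:|\beta_j|>1/(2\lambda_1)\}.$$

Since $\|\beta-\beta_0\|^2\ge Z/(4\lambda_1^2)$, a posterior under which $Z$ diverges is inconsistent.

### 3.1 Leakage

Let $s=\mathrm{sign}(\beta_{0S})$.

**Definition 3.1.** *A certificate is a vector $v\in\mathbb R^n$ such that $X_S'v=s$ and $t_j=X_j'v$ lies in $(-1,1)$ for all $j\notin S$. It is short if $\|v\|^2=O(q\log p)$, and strict if $\max_{j\notin S}|t_j|\le\tau$ for a constant $\tau<1$. The leakage of $v$ and the leakage of $(X,S,s)$ are*

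$$\ell(v)=\frac1p\sum_{j\notin S}\frac{t_j^2}{1-t_j^2},\qquad \ell^\star=\inf_v\ell(v).$$

Certificates are standard in $\ell_1$ recovery (Fuchs, 2004). The choice $v=X_S(X_S'X_S)^{-1}s$ gives the irrepresentable condition of Zhao and Yu (2006). Those conditions involve only the largest $|t_j|$, whereas the leakage adds up contributions from all inactive predictors.

The reason is as follows. Shrinking a large coefficient by one unit gains $\lambda_1$ in log prior density, and inactive predictors can restore the lost fit. This tilts the prior of each inactive coefficient by $e^{\lambda_1t_j\beta_j}$. By (2.1), a small value of $\theta$ then has its weight multiplied by about $e^{p\theta\,\ell(v)}$. The hyperprior $\mathcal B(1,Dp)$ opposes this with a factor of about $e^{-Dp\theta}$.

### 3.2 The Global Mode

The mode is unaffected by leakage and by the upper tail of $\pi$. The next result is a version of RG's conclusion for the non-separable penalty. We prove it so that mode and posterior can be compared under the same assumptions.

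**Theorem 3.1.** *Assume (A1)–(A3) and that a short certificate exists. For some constant $M$, with probability tending to one, every global mode of the marginal posterior of $\beta$ satisfies (1.3).*

*Proof.* Appendix 6.3.1.

### 3.3 Posterior Concentration

**Theorem 3.2.** *Assume (A1)–(A3) and $\kappa(q\log^2p)\ge n^{-1/2}$. Let $D>0$ be a constant such that*

$$\pi(p\theta\ge x)\le p^Ce^{-Dx}\quad\text{for all }x\ge0.$$

*If there is a short certificate with $\limsup\ell(v)<D$, then the posterior contracts, whatever the magnitudes of the nonzero coefficients.*

*Proof.* Appendix 6.3.2.

**Theorem 3.3.** *Assume (A1), (A2) and that a short, strict certificate exists. Let $D$ be a constant with $0\le D<\liminf\ell^\star$. Suppose that $k=k_n$ satisfies $n\log p=o(k)$, $k=o(p)$ and*

$$\pi(p\theta\ge k)\ge e^{-(D+o(1))k}.$$

*If $\min_{j\in S}|\beta_{0j}|/k\to\infty$ and $\|\beta_0\|_\infty\le p^C$, then $\Pi(Z\ge ck\mid Y)\to1$ in probability for some $c>0$.*

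*Proof.* Appendix 6.3.3.

For $\mathcal B(1,Dp)$ we have $\pi(p\theta\ge x)=(1-x/p)^{Dp}$, so both tail conditions hold with the same $D$. If $XX'\succeq cpI_n$, every certificate is short, because $cp\|v\|^2\le\|X'v\|^2\le p$. The two theorems then meet.

**Corollary 3.1.** *Assume (A1), (A2), $\kappa(q\log^2p)\ge n^{-1/2}$, $XX'\succeq cpI_n$ and that a strict certificate exists. Let $\theta\sim\mathcal B(1,Dp)$.*

*(a) If $D>\limsup\ell^\star$, the posterior contracts for all $\beta_0$ with support $S$ and signs $s$.*

*(b) If $D<\liminf\ell^\star$, it is inconsistent for all such $\beta_0$ with $\min_{j\in S}|\beta_{0j}|/(n\log p)\to\infty$ and $\|\beta_0\|_\infty\le p^C$.*

In case (b), a posterior draw has more spurious effects than there are observations.

### 3.4 A One-Factor Design

RG simulate equicorrelated Gaussian predictors with correlation $0.6$. Suppose that the common factor is itself recorded as a predictor, and is the only active one. Thus $S=\{1\}$ and

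$$X_1=G_1,\qquad X_j=\sqrt\rho\,G_1+\sqrt{1-\rho}\,G_j\quad(j\ge2),\tag{3.1}$$

where $G_1,\dots,G_p$ are independent $\mathcal N_n(0,I_n)$ vectors and $\rho\in(0,1)$ is fixed.

**Lemma 3.1.** *Assume (A1) and (3.1). With probability tending to one, (A2) holds, $\kappa(\log^2p)\ge n^{-1/2}$, and there is a short certificate with $|t_j|=\sqrt\rho+o(1)$ uniformly in $j\ge2$. Moreover $\ell^\star\to\rho/(1-\rho)$ in probability.*

*Proof.* Appendix 6.3.4.

For $\mathcal B(1,p)$, the posterior therefore contracts when $\rho<1/2$. When $\rho>1/2$, and in particular at $\rho=0.6$, it is inconsistent for $n\log p\ll|\beta_{01}|\le p^C$. The mode of that same posterior attains (1.3), and so does the posterior with fixed $\theta=p^{-d}$.

The example also settles which $D$ suffice under RG's compatibility number,

$$\widetilde\phi(S)=\inf\Big\{\frac{\sqrt q\,\|Xh\|}{\sqrt n\,\|h_S\|_1}:\ \|h_{S^c}\|_1\le5\|h_S\|_1,\ h_S\ne0\Big\}.$$

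**Corollary 3.2.** *Assume (A1), let $\theta\sim\mathcal B(1,Dp)$, and consider designs satisfying (A2), $\kappa(q\log^2p)\ge n^{-1/2}$ and $\liminf\widetilde\phi(S)>0$. If $D>1/24$, the posterior contracts for all of them. If $D<1/24$, it is inconsistent for some such design and some $\beta_0$ with $q=1$.*

*Proof.* For every $h$, whether or not it lies in the cone,

$$s'h_S\le\tfrac15\|h_{S^c}\|_1+\sqrt{q/n}\,\|Xh\|/\widetilde\phi(S).$$

So $(s,0)$ is a subgradient of the right side at $h=0$. The sum rule for subgradients gives a certificate with $|t_j|\le1/5$ and $\|v\|\le\sqrt{q/n}/\widetilde\phi(S)$. Its leakage is at most $w(1/5)=1/24$, and Theorem 3.2 applies.

For the converse, take (3.1) with $D/(1+D)<\rho<1/25$ and put $v=G_1/\|G_1\|^2$. On the cone, $\|v\|\,\|Xh\|\ge|v'Xh|\ge(1-5\sqrt\rho-o(1))|h_1|$. Hence $\widetilde\phi(S)$ is bounded away from zero. Lemma 3.1 and Theorem 3.3 finish the proof. $\square$

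## 4 Independent Gaussian Predictors

For independent predictors the leakage tends to zero, and the interesting hyperpriors have $b\ll p$. The term of order $n\log p$ in Theorem 2.1 can then matter. For this design we can find its constant. For $x\ge b$, let

$$\Gamma(x)=\max_{0\le\theta<1}\{\theta x+b\log(1-\theta)\}=x-b-b\log(x/b).$$

Let $B^\star>b$ solve $\Gamma(B^\star)=\frac n2\log p$, and put $q^\star=nB^\star/p$.

**Theorem 4.1.** *Assume (A1). Let $X$ have independent $\mathcal N(0,1)$ entries, let $\beta_0$ be nonrandom, and let $\theta\sim\mathcal B(1,b)$ with $1\le b\le p$. Fix $\eta\in(0,1)$. The following hold in probability over $(X,\varepsilon)$.*

*(a) If $q\le(1-\eta)q^\star$, the posterior contracts.*

*(b) If $q\ge(1+\eta)q^\star$ and $\min_{j\in S}|\beta_{0j}|\ge2p/(n\lambda_1)$, then $\Pi(Z\ge cp\mid Y)\to1$ for some $c>0$.*

*In both cases the global mode satisfies (1.3).*

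*Proof.* Appendix 6.4.

Solving for $B^\star$ gives

$$q^\star\sim\frac{n^2\log p}{2p}\quad\text{if }b=o(n\log p),\qquad q^\star\sim\frac{nb}{p}\quad\text{if }n\log p=o(b).$$

The uniform hyperprior is a standard choice for multiplicity adjustment (Scott and Berger, 2010). With it, the posterior needs about $\sqrt{2pq/\log p}$ observations to handle all signal sizes, while the mode needs only $n\gg q\log p$. For $q=1$ the transition occurs at $p\sim n^2\log n$. In contrast, $b=p$ gives $q^\star\sim n$, which justifies RG's default for this design throughout (A1).

## 5 Discussion

The posterior guarantees of RG extend to a random $\theta$ when the exponential tail rate of the expected model size $p\theta$ exceeds the leakage. Under the conditions of Corollary 3.1, no smaller rate will do. A polynomial cost per variable in the prior on model size is therefore unnecessary in our regime, but the constant in an exponential cost matters. Since the mode behaves well on both sides of the threshold, its accuracy is no evidence that the surrounding posterior is accurate.

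Our counterexamples use very strong signals. They rule out guarantees that are uniform in $\beta_0$, which is the form given by RG and by Castillo et al. (2015). They do not show failure for bounded coefficients, and they concern estimation and model size rather than prediction. We have not treated the boundary $D=\ell^\star$, a slab penalty that varies with $n$, or superpolynomial $p$.

## 6 Appendix

### 6.1 Proofs of Section 2

#### 6.1.1 Proof of Lemma 2.1

The argument combines maximum entropy counting, in the spirit of Barvinok and Hartigan (2010), with a halving scheme familiar from partial coloring (Spencer, 1985).

For $x\in\mathcal P$, let $f(x)$ be the largest Shannon entropy of a distribution on $V$ with mean $x$. This function is nonnegative and concave on a polytope, hence lower semicontinuous (Rockafellar, 1970, Theorem 10.2). Let $H(x)$ be the sum of the binary entropies of the $x_j$. The function $\log R(z)$ is affine in $z$ and equals $-H(\omega)$ at $z=\omega$. Jensen's inequality therefore gives

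$$\log\sum_{z\in V}R(z)\ge f(\omega)-H(\omega).\tag{6.1}$$

Call a coordinate fractional if it lies in $(0,1)$. We claim that, for real $k\ge n$, any minimizer $x$ of $f-(1-n/k)H$ over a face of $\mathcal P$ has at most $k$ fractional coordinates.

Suppose that its set $J$ of fractional coordinates has size $m>k$. Then $x$ is in the relative interior of the face $F=\{z\in\mathcal P:z_j=x_j\text{ for }j\notin J\}$, and $\dim F\ge m-n>0$. Distributions on $V$ with mean in $F$ are carried by $V\cap F$. On the relative interior of $F$, the function $-f$ is thus the Legendre transform of $a\mapsto\log\sum_{z\in V\cap F}e^{a'z}$. In particular $f$ is smooth there. Its Hessian along $F$ at $x$ is $-\Sigma^{-1}$, where $\Sigma$ is the covariance of the maximum entropy distribution, inverted on the direction space of $F$.

Minimality at $x$ implies that, for all directions $h$ along $F$,

$$h'\Sigma^{-1}h\le\Big(1-\frac nk\Big)\sum_{j\in J}\frac{h_j^2}{x_j(1-x_j)}.$$

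Average over $h\sim\mathcal N(0,\Sigma)$. A variable in $[0,1]$ with mean $x_j$ has variance at most $x_j(1-x_j)$. Hence $\dim F\le(1-n/k)m<m-n$, a contradiction.

Now put $x^0=\omega$, $k_i=p2^{-i}$ and $I=\lfloor\log_2(p/n)\rfloor$. For $1\le i\le I$, let $x^i$ minimize $f-(1-n/k_i)H$ over the smallest face containing $x^{i-1}$. By the claim, $H(x^{i-1})\le2k_i\log2$, so

$$(f-H)(x^{i-1})\ge(f-H)(x^i)-2n\log2.$$

Since $k_I<2n$, we also have $(f-H)(x^I)\ge-2n\log2$. Summing gives $(f-H)(\omega)\ge-2n\log(2p/n)$, and (6.1) completes the proof. $\square$

#### 6.1.2 Proof of Theorem 2.1

The objective in (2.2) tends to $-\infty$ at the boundary and at infinity, so it has a maximizer $v$. Put $t_j=X_j'v$. Let $Q$ be the product law with coordinate densities $\pi(u\mid\theta)e^{\lambda_1t_ju}/\Psi_\theta(t_j)$, and let $\mu$ be its mean. Stationarity reads $y-\lambda_1v=X\mu$. Completing the square gives

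$$m_\theta(y)=e^{-K_\theta(y)}\,\mathsf E_Q\,\varphi(X\mu-X\beta).\tag{6.2}$$

As $\varphi\le1$, the left inequality follows.

Multiplying the stationarity equation by $\lambda_1v'$ yields $\sum_jt_j\Psi_\theta'(t_j)/\Psi_\theta(t_j)\le\|y\|^2/4$. Since $\Psi_\theta(t)\le(1-t^2)^{-1}$, the $j$th term is at least $2\theta w(t_j)$. Consequently

$$\Psi_\theta(t_j)\le\frac1{1-t_j^2}\le\Lambda\equiv1+\frac{\|y\|^2}{8\theta}.$$

Write the $j$th factor of $Q$ as $\omega_jQ_{1j}+(1-\omega_j)Q_{0j}$, where $Q_{ij}$ is the normalized tilt of $\psi_i$. Both components are log-concave, with variance at most $8\Lambda^2/\lambda_1^2$. Their means are

$$\mu_{1j}=\frac{2t_j}{\lambda_1(1-t_j^2)},\qquad\mu_{0j}=\frac{2r^2t_j}{\lambda_1(1-r^2t_j^2)}.$$

We apply Lemma 2.1 with $A=X\,\mathrm{diag}(\mu_{1j}-\mu_{0j})$. At a vertex $z$, the columns of $A$ indexed by fractional coordinates are linearly independent. There are thus at most $n$ such coordinates, and $z$ is determined by their positions together with $\lceil z\rceil$.

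Define a product law $Q^z$ as follows. If $z_j\in\{0,1\}$, its $j$th factor is $Q_{z_jj}$. Otherwise the factor is uniform on the interval of length $1/\lambda_1$ centered at $c_j=z_j\mu_{1j}+(1-z_j)\mu_{0j}$. Because $Az=A\omega$, the vector $X\beta$ has mean $X\mu$ under $Q^z$.

The center $c_j$ has the sign of $t_j$, and $\lambda_1(1-|t_j|)|c_j|\le1$. On the interval, the density of $\omega_jQ_{1j}$ is therefore at least $a\lambda_1$, where $a=\theta/(2e^2\Lambda)$. So the weighted component of $Q$ indexed by $\gamma=\lceil z\rceil$ dominates $a^nR(z)Q^z$. Each $\gamma$ arises from at most $(p+1)^n$ vertices, which gives

$$Q\ge\Big(\frac a{p+1}\Big)^n\sum_{z\in V}R(z)\,Q^z.\tag{6.3}$$

Let $g$ be the density of $X\beta+\varepsilon$ when $\beta\sim Q^z$ is independent of $\varepsilon$. It is log-concave with mean $X\mu$. Jensen's inequality and the Gaussian upper bound on entropy give

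$$\log\mathsf E_{Q^z}\varphi(X\mu-X\beta)=\log g(X\mu)\ge\int g\log g\ge-\frac n2\log\Big[2\pi e\Big(1+\frac{16p\Lambda^2}{\lambda_1^2}\Big)\Big].$$

Combining this with (6.2), (6.3) and Lemma 2.1 proves the right inequality. $\square$

### 6.2 Auxiliary Lemmas

Assume (A1) and (A2). Write $L=q\log p$ and $h=\beta-\beta_0$, and let $P_T$ be the projection onto the span of $X_T$. Chernoff's bound gives $\mathsf P(\chi^2_m>3m\log p)\le5^{m/2}p^{-1.2m}$. So, with probability tending to one, $\|\varepsilon\|^2\le2n$ and $\|P_T\varepsilon\|^2\le3|T|\log p$ for all $T$. We work on this event. On it, for all $T$ and $h$,

$$|\varepsilon'Xh|\le\sqrt{3|T|\log p}\,\|Xh\|+2n\|h_{T^c}\|_1.\tag{6.4}$$

We also use the implication

$$\|h_{T^c}\|_1\le\frac1n\quad\Longrightarrow\quad\|h_T\|\le\frac{\|Xh\|+1}{\sqrt{n\,\kappa(|T|)}}.\tag{6.5}$$

It shows that (1.3) follows from $|T|=O(q)$, $\|Xh\|^2=O(L)$ and $\|h_{T^c}\|_1\le1/n$.

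As in Castillo et al. (2015), we bound the numerator and denominator of the posterior separately. Put

$$N(\mathcal A)=e^{\lambda_1\|\beta_0\|_1}\int_{\mathcal A}e^{\varepsilon'Xh-\|Xh\|^2/2}\,d\Pi,\qquad N=\frac{e^{\lambda_1\|\beta_0\|_1}}{\varphi(\varepsilon)}\int m_\theta(Y)\,d\pi(\theta),\tag{6.6}$$

so that $\Pi(\mathcal A\mid Y)=N(\mathcal A)/N$.

For a certificate $v$, put $W=p\,\ell(v)$ and $\xi=\varepsilon-\lambda_1v$. Let $\Pi_v$ be the prior law of $(\theta,\gamma_{S^c},\beta_{S^c})$ multiplied by $\exp(\lambda_1\sum_{j\notin S}t_j\beta_j)$, without normalization. We call events in these variables *off-support*.

**Lemma 6.1.** *For large $n$, all $\theta$ and all $z\ge1$,*

$$\int z^{|\gamma_{S^c}|}\,d\Pi_v(\cdot\mid\theta)\le2e^{\theta[(z-1)p+zW]}.\tag{6.7}$$

*If $v$ is strict and $C_\tau=4/(1-\tau^2)$, then for all $k\ge0$,*

$$\Pi_v(Z\le k\mid\theta)\le2\,C_\tau^k\,e^{-\theta p/5}.\tag{6.8}$$

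*Proof.* A tilted slab has mass $1+w(t_j)$. A tilted spike has mass at most $1+2r^2$, and $(1+2r^2)^p\le2$. Multiplying over coordinates gives (6.7).

For (6.8), use $\mathbb I(Z\le k)\le C_\tau^{k-Z}$. The tilted slab density is at most $\lambda_1/2$, so it puts mass at most $1/2$ on $|u|\le1/(2\lambda_1)$. The remaining mass, divided by $C_\tau$, is at most $1/4$. Each coordinate thus contributes at most $(1+2r^2)(1-\theta/4)$. $\square$

**Lemma 6.2.** *There is a constant $C$ such that each statement below holds with probability tending to one.*

*(a) Under (A3), $N\ge e^{-CL}$.*

*(b) If $v$ is short and $U=(I-P_S)X_{S^c}$, then for all off-support events $\mathcal A$,*

$$N(\mathcal A)\le e^{CL}\int_{\mathcal A}e^{\xi'U\beta_{S^c}-\|U\beta_{S^c}\|^2/2}\,d\Pi_v.\tag{6.9}$$

*(c) If $v$ is short, then $N(\mathcal A)\le e^{CL}\Pi_v(\mathcal A)$ for any given nonrandom sequence of off-support events.*

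*Proof.* (a) Restrict to $\theta\in[p^{-C},p^{-1}]$, $\gamma=\mathbb I_S$, $\|h_S\|_\infty\le1/(nq)$ and $\|\beta_{S^c}\|_1\le1/n$. The likelihood ratio is bounded below by a constant there. The last constraint has conditional probability at least $1-np/\lambda_0$, by Markov's inequality. The prior mass of the set is therefore at least $p^{-Cq}e^{-\lambda_1\|\beta_0\|_1}$.

(b) For $j\in S$, the prior density given $\theta$ is at most $(\lambda_0/2)e^{-\lambda_1s_j\beta_j}$. Also $s'h_S=v'Xh-\sum_{j\notin S}t_j\beta_j$. For any event not involving $\gamma_S$, it follows that

$$N(\mathcal A)\le\lambda_0^q\iint_{\mathcal A}e^{\xi'Xh-\|Xh\|^2/2}\,d\beta_S\,d\Pi_v.\tag{6.10}$$

For off-support $\mathcal A$, integrating out $\beta_S$ gives the integral in (6.9) times

$$\lambda_0^q(2\pi)^{q/2}\det(X_S'X_S)^{-1/2}e^{\|P_S\xi\|^2/2}\le e^{CL}.$$

(c) If $\xi$ were $\mathcal N_n(0,I_n)$, the integral in (6.9) would have mean $\Pi_v(\mathcal A)$. It would then exceed $e^{C'L}\Pi_v(\mathcal A)$ with probability at most $e^{-C'L}$. The actual mean of $\xi$ is $-\lambda_1v$, and by Cauchy–Schwarz the actual probability is at most $e^{(\lambda_1^2\|v\|^2-C'L)/2}$. This tends to zero for large $C'$. $\square$

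**Lemma 6.3.** *Assume (A3) and that a short certificate has $W=O(p)$. Put $T=S\cup\{j:\gamma_j=1\}$. For a large constant $M$, the following events have posterior probability tending to zero in probability.*

*(a) For a given sequence $k\ge q$: the event that $|\gamma_{S^c}|\le k$, and that $\|h_{T^c}\|_1>1/n$ or $\|Xh\|^2>Mk\log p$.*

*(b) The event that $\|\beta_{S^c}\|^2\le qn^{-1/3}$, and that (1.3) fails or $|\gamma|>Mq$.*

*Proof.* (a) Under the spike, $\mathsf Ee^{(\lambda_0/2+\lambda_1)|\beta_j|}\le3$. Hence, for large $n$,

$$\Pi_v(\|h_{T^c}\|_1>1/n)\le e^{-\lambda_0/(2n)}\,3^pe^W\le e^{-p},$$

and Lemma 6.2 removes this event.

On the rest, $|T|\le2k$ and (6.4) give $\xi'Xh\le C\sqrt{k\log p}\,\|Xh\|+2$. If $\|Xh\|^2>Mk\log p$ with $M$ large, the integrand in (6.10) is at most $p^{-Mk/8}e^{-\|Xh\|^2/8}$. We have $\int e^{-\|Xh\|^2/8}d\beta_S\le1$ and $\Pi_v(|\gamma_{S^c}|\le k)\le2(1+W)^k\le p^{2k}$. The numerator is thus at most $p^{dq+2k-Mk/8}$, which is negligible by Lemma 6.2(a).

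(b) This step uses the diffuseness of the slab, as in Narisetty and He (2014). A ball of squared radius $qn^{-1/3}$ in dimension $k\ge q$ has volume at most $(2\pi e\,n^{-1/3})^{k/2}$. Tilted slab densities are at most $\lambda_1/2$. For a constant $M'\ge1$ and large $n$, we get

$$\Pi_v\big(|\gamma_{S^c}|>M'q,\ \|\beta_{S^c}\|^2\le qn^{-1/3}\big)\le n^{-M'q/7}.$$

Since $\log p=O(\log n)$, Lemma 6.2 removes this event when $M'$ is large. Now apply (a) with $k=M'q$, followed by (6.5). $\square$

### 6.3 Proofs of Section 3

#### 6.3.1 Proof of Theorem 3.1

By (A3), the marginal prior density at $\beta_0$ is at least $(\lambda_0/2)^pe^{-\lambda_1\|\beta_0\|_1-CL}$. At any $\beta$ it is at most

$$\prod_j\max\{\psi_0(\beta_j),\psi_1(\beta_j)\}=\Big(\frac{\lambda_0}2\Big)^p\exp\Big(-\lambda_1\|\beta\|_1-\sum_j\min\Big\{(\lambda_0-\lambda_1)|\beta_j|,\log\frac{\lambda_0}{\lambda_1}\Big\}\Big).$$

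Let $\beta$ be a global mode. Let $T$ consist of $S$ and the $k$ indices outside $S$ at which the minimum equals $\log(\lambda_0/\lambda_1)$. This logarithm exceeds $1.9\log p$ for large $n$. The certificate gives $\|\beta\|_1-\|\beta_0\|_1\ge v'Xh$.

Put $x=\|Xh\|$, and compare the posterior densities at $\beta$ and $\beta_0$. Using (6.4) and $\sqrt{3|T|\log p}\;x\le\frac5{12}x^2+1.8|T|\log p$, we obtain

$$\frac{x^2}{12}+\frac{k\log p}{10}+\frac{\lambda_0}2\|h_{T^c}\|_1\le\lambda_1\|v\|x+CL.$$

As $v$ is short, $x^2=O(L)$, $k=O(q)$ and $\|h_{T^c}\|_1\le1/n$. Now apply (6.5). $\square$

#### 6.3.2 Proof of Theorem 3.2

Choose constants $z>1$ and $D'<D$ such that $z-1+z\ell(v)\le D'$ for large $n$. The tail condition gives $\int e^{D'p\theta}d\pi\le p^C$. By (6.7), $\Pi_v(|\gamma_{S^c}|>k)\le2p^Cz^{-k}$. Lemma 6.2 then shows that the posterior concentrates on $|\gamma_{S^c}|\le ML$ for a large $M$.

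By Lemma 6.3(a), it also concentrates on $\|Xh\|^2\le Cq\log^2p$ and $\|h_{T^c}\|_1\le1/n$. Here $|T|\le q\log^2p$ for large $n$, so (6.5) gives

$$\|h\|^2\le Cq\,n^{-1/2}\log^2p\le qn^{-1/3}.$$

Lemma 6.3(b) finishes the proof. $\square$

#### 6.3.3 Proof of Theorem 3.3

Let $v^0$ be the short, strict certificate. Fix $\eta>0$ with $\ell^\star\ge D+4\eta$ for large $n$, and write $\beta_{\min}=\min_{j\in S}|\beta_{0j}|$. We claim that, for large $n$, every $\theta\ge k/p$ and every $t=X'v$ with $\|t\|_\infty<1$ satisfy

$$\lambda_1\beta_{\min}\|s-t_S\|_1+\sum_{j\notin S}\log[1+\theta w(t_j)]\ge(D+2\eta)k.\tag{6.11}$$

Put $\tau'=(1+\tau)/2$, and fix $\alpha\in(0,1)$ with $\alpha w(\tau')\le\eta$. The vector $e=X_S(X_S'X_S)^{-1}(s-t_S)$ satisfies $|X_j'e|\le C\|s-t_S\|_1$ by (A2). Fix $\delta>0$ with $C\delta\le\alpha(\tau'-\tau)$. If $\|s-t_S\|_1>\delta$, then (6.11) holds because $\beta_{\min}/k\to\infty$.

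Otherwise consider $\widetilde v=(1-\alpha)(v+e)+\alpha v^0$. It satisfies $X_S'\widetilde v=s$. For $j\notin S$, we have $\widetilde t_j=X_j'\widetilde v=(1-\alpha)t_j+\alpha a_j$ with $|a_j|\le\tau'$. So $\widetilde v$ is a certificate, and $w(\widetilde t_j)\le\bar w\equiv w(1-\alpha+\alpha\tau')$. Convexity of $w$ also gives $w(\widetilde t_j)\le w(t_j)+\eta$. Therefore

$$\sum_{j\notin S}\min\{w(t_j),\bar w\}\ge p\,\ell(\widetilde v)-p\eta\ge(D+3\eta)p.$$

Finally, $\log(1+\theta w)\ge\frac kp(1-\frac kp\bar w)\min\{w,\bar w\}$ and $k/p\to0$. This proves (6.11).

In (2.2), use (2.1) together with

$$v'X\beta_0\le\|\beta_0\|_1-\beta_{\min}\|s-t_S\|_1,\qquad\lambda_1v'\varepsilon-\tfrac12\lambda_1^2\|v\|^2\le\tfrac12\|\varepsilon\|^2.$$

By (6.11), for all $\theta\ge k/p$,

$$K_\theta(Y)\le\lambda_1\|\beta_0\|_1+\tfrac12\|\varepsilon\|^2-(D+2\eta)k.$$

Since $\|Y\|\le p^C$, Theorem 2.1 and (6.6) give

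$$\log N\ge(D+2\eta)k-Cn\log p+\log\pi(p\theta\ge k)\ge\eta k.$$

On the other hand, Lemma 6.2(c) and (6.8), applied to $v^0$, give $N(Z\le ck)\le2e^{CL}C_\tau^{ck}$. For small $c$ this is $o(e^{\eta k})$. $\square$

#### 6.3.4 Proof of Lemma 3.1

We use standard bounds on Gaussian norms and singular values (Vershynin, 2018), each valid with probability tending to one. They give $\max_j\|X_j\|^2\le2n$.

If $h$ is $k$-sparse, then $Xh=\sum_ja_jG_j$, with $a_1=h_1+\sqrt\rho\sum_{j\ge2}h_j$ and $a_j=\sqrt{1-\rho}\,h_j$ for $j\ge 2$. The vector $a$ is $(k+1)$-sparse and $\|h\|^2\le Ck\|a\|^2$. The restricted isometry property of $[G_1,\dots,G_p]$ gives $\kappa(k)\ge c/k$ for $k\le\log^2p$.

By symmetry take $s=1$. The vector $v=G_1/\|G_1\|^2$ is short and has $t_j=\sqrt\rho+O(\sqrt{\log p/n})$ uniformly in $j\ge2$. Thus $\ell^\star\le w(\sqrt\rho)+o(1)$.

Any certificate has $t_j=\sqrt\rho+\sqrt{1-\rho}\,G_j'v$, so $|G_j'v|\le C$. Since $\sum_{j\ge2}G_jG_j'\succeq(p/2)I_n$, it follows that $\|v\|\le C$. The average of $G_2,\dots,G_p$ has norm $O(\sqrt{n/p})$. Hence the average of the $t_j$ is $\sqrt\rho+o(1)$, uniformly over certificates. Jensen's inequality gives $\ell^\star\ge w(\sqrt\rho)-o(1)$, and $w(\sqrt\rho)=\rho/(1-\rho)$. $\square$

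### 6.4 Proof of Theorem 4.1

Put $B=pq/n$ and $v=X_S(X_S'X_S)^{-1}s$. With probability tending to one, (A2) holds and all singular values of $X_S$ are $(1+o(1))\sqrt n$. Then $\|v\|^2=(1+o(1))q/n$. Given $X_S$, the $t_j$ with $j\notin S$ are independent $\mathcal N(0,\|v\|^2)$. Since $q\log p=o(n)$, we get

$$\max_{j\notin S}|t_j|=o(1),\qquad W=(1+o(1))B.$$

Thus $v$ is short and strict. The lemmas of Section 6.2 and Theorem 3.1 apply conditionally on $X$. The latter gives the assertion about the mode.

#### 6.4.1 Below the Threshold

By Lemma 6.3(b), it suffices to show that $\mathcal A=\{\|\beta_{S^c}\|^2>qn^{-1/3}\}$ has vanishing posterior probability.

In (6.9) we have $\xi'U=\varepsilon'U$. Given $X_S$, the matrix $U$ is independent of $\varepsilon$ and of the $t_j$, so we may average over $U$ alone. Put

$$\nu=n-q,\qquad\sigma^2=1+\|\beta_{S^c}\|^2,\qquad x=1-\sigma^{-2},\qquad\chi=\|(I-P_S)\varepsilon\|^2.$$

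The averaged integrand is $g=\sigma^{-\nu}e^{\chi x/2}$. With probability tending to one, $\chi\le\nu+\sqrt{\nu L}$. Using $\log(1-x)\le-x-x^2/2$, we obtain

$$g\le e^{L/2-\nu x^2/8}\qquad\text{and}\qquad g\le e^n\sigma^{-\nu}.\tag{6.12}$$

By Markov's inequality and Lemma 6.2(a), it is enough to prove that $L^{-1}\log\int_{\mathcal A}g\,d\Pi_v\to-\infty$. Fix $c_0>0$ with $c_0\log C_\tau\le1/10$, and split $\mathcal A$ into three parts.

*Part 1: $\theta\le n/p$.* By (6.7), its $\Pi_v$-mass is at most $2e^{2q}$. On $\mathcal A$ we have $\nu x^2\ge c\min\{n,q^2n^{1/3}\}$, which is of larger order than $L$. The first bound in (6.12) suffices.

*Part 2: $\theta>n/p$ and $Z\le c_0\theta p$.* By (6.8), its mass is at most $2e^{-n/10}$, while $g\le e^{L/2}$ and $L=o(n)$.

*Part 3: $\theta>n/p$ and $Z>c_0\theta p$.* Here $\sigma^2\ge c\theta p$. Divide the range of $\theta$ into intervals of length $1/p$, and note that $\pi([\theta,1))=(1-\theta)^b$ and $W\le p$. By (6.7) and the second bound in (6.12), this part contributes at most

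$$C^np\max_{n/p\le\theta<1}\exp\Big\{F(\theta)-\frac\nu2\log(\theta p)\Big\},\qquad F(\theta)=\theta W+b\log(1-\theta).$$

For large $n$ we have $W\le(1-\eta/2)B^\star$. If $\theta\ge p^{-\eta/4}$, then

$$F(\theta)\le\Big(1-\frac\eta2\Big)\Gamma(B^\star)=\Big(1-\frac\eta2\Big)\frac n2\log p,\qquad\log(\theta p)\ge\Big(1-\frac\eta4\Big)\log p.$$

Suppose instead that $\theta<p^{-\eta/4}$. We have $\log(\theta p)\ge\log n$ and $F(\theta)\le\theta(W-b)$. If $W\le b$, then $F(\theta)\le0$. If $W>b$, then $b\le(1-\eta/2)B^\star$, which implies $\Gamma(B^\star)\ge cB^\star$. In that case $W=O(n\log p)$ and $F(\theta)\le\theta W=o(n)$.

In every case, Part 3 contributes at most $e^{-cn\log n}$. This proves (a).

#### 6.4.2 Above the Threshold

Now $B\ge(1+\eta)B^\star$, so

$$\Gamma(B)-\Gamma(B^\star)\ge\int_{B^\star}^B\Big(1-\frac{B^\star}x\Big)dx\ge cB.\tag{6.13}$$

Also $B\ge\frac n2\log p$. The maximum defining $\Gamma(B)$ is attained at $\theta_1=1-b/B\ge\eta/(1+\eta)$.

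For $j\notin S$, write $\beta_j\mid\zeta_j\sim\mathcal N(0,\zeta_j)$, where $\zeta_j$ is exponential with mean $2/\lambda_{\gamma_j}^2$. Conditionally on $\theta\ge\theta_1$, with prior probability tending to one,

$$(1-o(1))\frac{2\theta_1p}{\lambda_1^2}\le\sum_{j\notin S}\zeta_j\le Cp,\qquad\max_{j\notin S}\zeta_j\le C\log p.$$

For each such $\zeta$, Bernstein's inequality and a net of the unit sphere give, with probability at least $1-2e^{-n}$ over $X$,

$$\Big\|\sum_{j\notin S}\zeta_j(X_jX_j'-I_n)\Big\|_{op}\le C\big(\sqrt{np\log p}+n\log p\big)=o(p).$$

By Fubini's theorem and Markov's inequality, with probability tending to one over $X$, there is a set of $\zeta$ of conditional prior probability at least $1/2$ on which

$$(1-o(1))\frac{2\theta_1p}{\lambda_1^2}I_n\preceq\Sigma_\zeta\equiv I_n+\sum_{j\notin S}\zeta_jX_jX_j'\preceq CpI_n.$$

Given $(\zeta,\beta_S)$, integrating out $\beta_{S^c}$ turns the likelihood into the $\mathcal N_n(0,\Sigma_\zeta)$ density at $Y-X_S\beta_S$.

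Put $a=2\theta_1p/(n\lambda_1)$. Then $a\to\infty$ and $a\le\min_{j\in S}|\beta_{0j}|$. Restrict $\beta_S$ to the cube $\|\beta_S-\beta_{0S}+as\|_\infty\le1$. For any $\theta\ge\theta_1$, its prior mass is at least

$$\exp\{-\lambda_1\|\beta_0\|_1+\lambda_1aq-Cq\},\qquad\text{where }\lambda_1aq=2\theta_1B.$$

On the cube, $\|Y-X_S\beta_S\|\le(1+o(1))a\sqrt{nq}$. The normal density is therefore at least $(Cp)^{-n/2}e^{-(1+o(1))\theta_1B}$. By (6.6) and (6.13), for a constant $c_1>0$,

$$\log N\ge b\log(1-\theta_1)+\theta_1B-\frac n2\log p-o(B)=\Gamma(B)-\Gamma(B^\star)-o(B)\ge c_1B.$$

It remains to bound $\Pi_v(Z\le cp\mid\theta)$. For $\theta\le c_1/4$, it is at most $2e^{c_1B/2}$ by (6.7). For $\theta>c_1/4$ and small $c$, it is at most $2$ by (6.8). Lemma 6.2(c) now gives $N(Z\le cp)\le2e^{CL+c_1B/2}$. Since $L=o(B)$, this is $o(N)$, which proves (b). $\square$

## References

Bai, R., Moran, G., Antonelli, J., Chen, Y., and Boland, M. (2022), "Spike-and-slab group lassos for grouped regression and sparse generalized additive models," *Journal of the American Statistical Association*, 117, 184–197.

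Barvinok, A. and Hartigan, J. (2010), "Maximum entropy Gaussian approximations for the number of integer points and volumes of polytopes," *Advances in Applied Mathematics*, 45, 252–289.

Castillo, I. and Mismer, R. (2018), "Empirical Bayes analysis of spike and slab posterior distributions," *Electronic Journal of Statistics*, 12, 3953–4001.

Castillo, I., Schmidt-Hieber, J., and van der Vaart, A. (2015), "Bayesian linear regression with sparse priors," *The Annals of Statistics*, 43, 1986–2018.

Castillo, I. and van der Vaart, A. (2012), "Needles and straw in a haystack: Posterior concentration for possibly sparse sequences," *The Annals of Statistics*, 40, 2069–2101.

Fuchs, J.-J. (2004), "On sparse representations in arbitrary redundant bases," *IEEE Transactions on Information Theory*, 50, 1341–1344.

Gao, C., van der Vaart, A., and Zhou, H. (2020), "A general framework for Bayes structured linear models," *The Annals of Statistics*, 48, 2848–2878.

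Kabluchko, Z., Prochno, J., and Thäle, C. (2019), "A new look at random projections of the cube and general product measures," arXiv:1910.02676.

Li, H. and Lu, X. (2026), "Bernstein-von Mises theorem for sparse generalized linear models," arXiv:2605.27137.

Narisetty, N. and He, X. (2014), "Bayesian variable selection with shrinking and diffusing priors," *The Annals of Statistics*, 42, 789–817.

Rockafellar, R. T. (1970), *Convex Analysis*, Princeton University Press.

Ročková, V. (2018), "Bayesian estimation of sparse signals with a continuous spike-and-slab prior," *The Annals of Statistics*, 46, 401–437.

Ročková, V. and George, E. I. (2018), "The Spike-and-Slab LASSO," *Journal of the American Statistical Association*, 113, 431–444.

Scott, J. G. and Berger, J. O. (2010), "Bayes and empirical-Bayes multiplicity adjustment in the variable-selection problem," *The Annals of Statistics*, 38, 2587–2619.

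Spencer, J. (1985), "Six standard deviations suffice," *Transactions of the American Mathematical Society*, 289, 679–706.

Vershynin, R. (2018), *High-Dimensional Probability*, Cambridge University Press.

Zhao, P. and Yu, B. (2006), "On model selection consistency of Lasso," *Journal of Machine Learning Research*, 7, 2541–2563.
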